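# Eigenvalue Magnitude Is an Inherent Cost of Quantum Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum principal component analysis (qPCA) asks for a state in the dominant eigenspace of an unknown density operator $\rho$. We determine its query complexity given a unitary that prepares a purification of $\rho$, together with its inverse. For spectral gap $\gamma$ and top eigenvalue $\lambda$, the answer is $\Theta(1/(\gamma\sqrt\lambda))$. Lower bounds lifted from sample complexity cannot exceed order $1/\gamma$. Our bound holds for a known spectrum, for every ratio $\lambda_1/\lambda_2$, and for algorithms that never estimate an eigenvalue. It extends to degenerate subspaces and warm starts.

We also show that estimating the top eigenvalue to additive error $\epsilon$ in dimension $d$ takes $\Theta(\min\{\epsilon^{-3/2},\sqrt d/\epsilon\})$ queries, so dimension-independent Heisenberg scaling is impossible. Further consequences are the bounds $\Theta(d^{3/2}/\epsilon)$ for min-entropy, $\widetilde\Theta(d^{3/2-3/(2\alpha)})$ for Rényi entropy of every fixed order $\alpha\ge3$, and $\widetilde\Theta(\epsilon^{-3/2})$ for operator norm distance. The proofs rest on one fact: until it has made many queries, an algorithm's state depends almost holomorphically on a random purification.

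## 1. Introduction

Principal component analysis summarizes data by the leading eigenspace of a covariance matrix. In the quantum version of Lloyd, Mohseni and Rebentrost [1], the matrix is a density operator $\rho$ and the output is a quantum state in that eigenspace. Known algorithms slow down when the spectral gap is small. They slow down again when the leading eigenvalue is small.

Hossain and Bhattacharjee [2] proposed avoiding the second slowdown by projecting without estimating eigenvalues. Their Filtered Spectral Projection Algorithm (FSPA) iterates $\phi\mapsto\rho\phi/\|\rho\phi\|$. Its step count depends on the spectrum only through $\lambda_1/\lambda_2$. That count charges one unit for each post-selected step, whatever its success probability, and the accompanying lower bound is argued for iterations of this form. Two questions therefore remain. What does projection cost when every use of the source of $\rho$ is counted and every algorithm is allowed? Is projection cheaper than estimation?

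We answer both in the purified access model [3], which can simulate both copies and block-encodings of $\rho$. Our starting point is to write the purification as a matrix $Z$. Any state built from copies of the purification is a holomorphic function of $Z$. Inverse queries introduce $\bar Z$, but we show that each one damages holomorphy only slightly. We also show that holomorphic states cannot concentrate on the dominant subspace unless they involve very unbalanced representations of the unitary group, which take many queries to reach.

The contributions are as follows. **(i)** For a spiked state with gap $\gamma$ and weight $w$ on a random dominant subspace, $T$ queries produce amplitude at most $O(\sqrt w\,(1+\gamma T))$ on that subspace. **(ii)** This determines the complexity of projection up to a constant factor, with or without a warm start. **(iii)** Resolving the top eigenvalue has the same worst-case cost, so projection gives no asymptotic saving over estimation. **(iv)** The same argument closes polynomial gaps for Rényi entropy and operator norm distance. The lower bounds are new; the matching algorithms use known techniques.

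## 2. Related Work

*Filtering and guided state preparation.*— Quantum singular value transformation (QSVT) [4] and amplitude amplification prepare an extremal eigenvector at a cost of roughly the inverse gap times the inverse overlap [5]. The logarithmic overheads were recently removed for both estimation and preparation [6–8]. Matching lower bounds are known for block-encoded Hamiltonians [9]. They do not transfer to purified access, which is a stronger oracle.

*Sample-to-query lifting.*— A standard route to lower bounds under purified access takes the square root of a sample lower bound [10–12]. Huang, Bakó and Koczor [13] applied it to principal eigenstate preparation. Since $O(1/\gamma^2)$ copies suffice for that task [14, 15], this route stops at order $1/\gamma$. The algorithm of [13] achieves $\widetilde O(1/\gamma)$ using a square-root encoding available in its setting. Our result shows that a general purification does not allow this speedup.

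*Entropies and distances.*— For Rényi order $\alpha\ge3$, Huang et al. [16] use $\widetilde O(d^{3/2-3/(2\alpha)}/\epsilon)$ queries; see also [17]. At constant error, the known lower bounds are $\widetilde\Omega(d)$ for non-integer orders [18] and $\Omega(d^{1-1/\alpha})$ for integer orders [12]. An upper bound nearly linear in the rank was stated in [19, Corollary 5], but [17] reports a mistake in its proof for $\alpha>3$. Our Corollary 2 rules out such a bound. For operator norm distance, Liu, Wang and Yu [20] gave $\widetilde O(\epsilon^{-3/2})$ and $\Omega(1/\epsilon)$ and asked for the optimal complexity.

*Proof techniques.*— The outer argument follows the hybrid and adversary methods [21, 22], with the random oracle held in superposition as in [23]. Random purifications are central to [11], and Haar-random oracles are described through Clebsch–Gordan transforms in [24]. Proposition 3 is an instance of the Bochner–Hörmander $L^2$ method [25]. Proposition 5 uses the generating function of Perelomov and Popov [26].

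## 3. The Query Complexity of Spectral Projection

*Purified-access framework.*— An oracle for a state $\rho$ on $A=\mathbb C^d$ is a unitary $O$ on $AB$ with $O|0\rangle=|\Psi\rangle$ and $\operatorname{tr}_B|\Psi\rangle\langle\Psi|=\rho$. A query applies $O$ or $O^\dagger$, possibly controlled. An algorithm must work for every oracle for $\rho$, and all its other operations are free. One query gives a copy of $\rho$, and two give a block-encoding [4]. Throughout, $C$ denotes an absolute constant that may change from line to line.

*Problem setting.*— We are given a threshold $\tau\ge\gamma/2$, numbers $0<\gamma\le w_0$ and $a\ge0$, and a known unit vector $\phi$. We are promised that:

- no eigenvalue of $\rho$ lies in $(\tau-\gamma/2,\tau+\gamma/2)$;
- the projector $P$ onto eigenvalues at least $\tau+\gamma/2$ satisfies $\operatorname{tr}\rho P\ge w_0$;
- the warm start satisfies $\|P\phi\|\ge a$.

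The *projection problem* is to output $\sigma$ with $\operatorname{tr}P\sigma\ge2/3$. Put $b=\max\{a,\sqrt{w_0}\}$. One of $\phi$ and $\Psi$ is known to have amplitude at least $b$ on $P$.

By [4], there is a real even polynomial $f$ of degree $O(\gamma^{-1}\log(1/\zeta))$ with $|f|\le1$ on $[-1,1]$, $f\ge1-\zeta$ on $[\tau+\gamma/2,1]$, and $|f|\le\zeta$ on $[0,\tau-\gamma/2]$. QSVT block-encodes $f(\rho)$ with $O(\deg f)$ queries. Call this a $\zeta$-filter. We interleave filtering and amplification as in Høyer, Mosca and de Wolf [27].

> **Algorithm 1 (Filtered amplification).** Set $\zeta_k=2^{-k}/100$ and $k_*=\lceil\log_3(2/b)\rceil$. A branch is *flagged* if all filter ancillas are zero.
>
> 1. Let $\mathcal A_0$ prepare the starting state and apply a $\zeta_0$-filter.
> 2. Let $\mathcal A_{k+1}$ run $\mathcal A_k$, apply one round of amplitude amplification to the flagged branch, and apply a $\zeta_{k+1}$-filter with fresh ancillas.
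> 3. Run $\mathcal A_0,\dots,\mathcal A_{k_*}$ independently. Return the first flagged output, if any.

**Proposition 1 (Upper Bound).** *Algorithm 1 uses $O(1/(\gamma b))$ queries. If the starting state has amplitude at least $b$ on $P$, it returns an output with probability at least $1/5$. On every input, the probability of returning an output in the eigenspaces with eigenvalue at most $\tau-\gamma/2$ is below $10^{-3}$. No gap promise is needed.*

*Proof.* The costs satisfy $T_{k+1}=3T_k+O((k+1)/\gamma)$, so $T_k=O(3^k/\gamma)$. Let $\theta_k$ be the norm of the flagged branch of $\mathcal A_k$, and $\alpha_k$ the norm of its part in $P$. Then $\alpha_0\ge(1-\zeta_0)b$ and
$$\alpha_{k+1}\ge(1-\zeta_{k+1})\,|3-4\theta_k^2|\,\alpha_k .$$
If $\sum_{k\le k_*}\theta_k^2\le1/4$, then $\alpha_{k_*}\ge0.98\cdot\frac23\cdot3^{k_*}b>1$, which is impossible. Hence some run is flagged with probability at least $1-e^{-1/4}>1/5$. The last probability in the statement is at most $\sum_k\zeta_k^2<10^{-3}$. ∎

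*The hard instances.*— Fix $1\le R<d$ and $g>0$. Let $P$ be a uniformly random rank-$R$ projector, and set
$$\rho=\kappa(I+gP),\qquad \kappa=\frac1{d+gR},\qquad t=1+g .$$
The gap is $\gamma=\kappa g$, the top eigenvalue is $\lambda=\kappa t$, and the dominant weight is $w=R\lambda$. For an independent Haar-random $W\in U(d)$, define
$$S=P^{\mathsf T},\qquad H=I+gS,\qquad Z=WH^{1/2},\qquad |\Psi\rangle=\sqrt\kappa\sum_i|i\rangle\otimes Z|i\rangle .$$
Then $\Psi$ purifies $\rho$. A flag qubit in $B$ makes the initial state $|0\rangle$ orthogonal to the space $\mathbb C^d\otimes\mathbb C^d$ containing $\Psi$. The oracle is the reflection
$$O=I-(|0\rangle-|\Psi\rangle)(\langle0|-\langle\Psi|).$$
We call this random oracle the *$(R,g)$ ensemble*.

After deferring measurements, the state of an algorithm is a vector-valued function of $(P,W)$. We use the norm of $\mathcal L=L^2(P,W)$. Operators on $\mathcal L$ act entrywise on such functions, so they commute with every oracle-independent operation. Write $\hat\Psi$ for the isometry $f\mapsto f\,|\Psi\rangle$.

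*Representations.*— We use the following standard facts [26, 28]. For integers $\mu_1\ge\dots\ge\mu_d$, let $(\pi_\mu,V_\mu)$ be the irreducible rational representation of $GL_d(\mathbb C)$, unitary on $U(d)$. Let $E_{ij}=d\pi_\mu(e_{ij})$, where $e_{ij}$ are the matrix units. Write $\mu^{\pm k}$ for $\mu$ with its $k$th entry changed by $\pm1$. Omitting sequences that are not nonincreasing,
$$\mathbb C^d\otimes V_\mu=\bigoplus_kV_{\mu^{+k}},\qquad \overline{\mathbb C^d}\otimes V_\mu=\bigoplus_kV_{\mu^{-k}} .$$
The operator $J=\sum e_{ij}\otimes E_{ji}$ equals $\mu_k-k+1$ on the $k$th summand of the first sum. Its partial transpose $J'=\sum e_{ij}\otimes E_{ij}$ equals $\mu_k+d-k$ on the $k$th summand of the second. Restriction to $U(R)$ produces only highest weights with entries in $[\mu_d,\mu_1]$. Therefore
$$J\le\mu_1,\qquad \mu_d\le J'\le\mu_1+d,\qquad SJS\ge(\mu_d-R)S. \tag{1}$$
Here and below, $S$ and $P$ act on the first factor.

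Let $\bar\mu$ be the mean of the entries of $\mu$, let $s=s(\mu)=\mu_1-\mu_d$, and put $c_k=\mu_k-k+1-\bar\mu$. Weyl's dimension formula gives a probability distribution
$$p_k=\frac{\dim V_{\mu^{+k}}}{d\dim V_\mu}=\frac1d\prod_{j\ne k}\Big(1+\frac1{c_k-c_j}\Big). \tag{2}$$
Indices with $p_k=0$ are omitted from sums weighted by $p_k$.

By the Peter–Weyl theorem, $L^2(U(d))$ is the orthogonal sum of the spaces $\mathcal F_\mu$ spanned by the functions $\langle x|\pi_\mu(W)|y\rangle$. Let $Q_\mu$ project onto $\mathcal F_\mu$. Each $f\in\mathcal F_\mu$ extends holomorphically to $GL_d(\mathbb C)$, so we may define
$$\mathcal H_\mu=\{f(Z):f\in\mathcal F_\mu\}\subset\mathcal L .$$

Put $h=\pi_\mu(H)>0$ and $\|y\|_h^2=\langle y,hy\rangle$. By Schur's lemma, $\mathbb Eh=m_\mu I$ for a scalar $m_\mu>0$. With $x$ ranging over an orthonormal basis of each $V_\mu$, Schur orthogonality gives
$$\Big\|\sum_{\mu,x}\langle x|\pi_\mu(Z)|y_{\mu,x}(S)\rangle\Big\|^2=\sum_{\mu,x}\frac{\mathbb E\|y_{\mu,x}\|_h^2}{\dim V_\mu}. \tag{3}$$
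Thus $\mathcal If=f(Z)/\sqrt{m_\mu}$, for $f\in\mathcal F_\mu$, defines an isometry $\mathcal I:L^2(U(d))\to\mathcal L$. The projector onto the *holomorphic subspace* $\bigoplus_\mu\mathcal H_\mu$ is $\Pi=\mathcal I\mathcal I^\dagger$.

*Structural properties.*— We first bound the overlap of holomorphic states with the dominant subspace. Define
$$N=\mathbb E[S\otimes h]/m_\mu,\qquad N'=\mathbb E[P\otimes h]/m_\mu .$$
By invariance, these operators are scalar on the summands of the first and second decomposition, respectively. Write $n_k$ for the value of $N$ on $V_{\mu^{+k}}$.

**Proposition 2 (Small Overlap).** *If $gR\le d/4$ and $gs(\mu)\le d/2$, then $N\le4R/d$ and $N'\le\frac52w$. Consequently, if $F$ has entries in the sum of the spaces $\mathcal H_\mu$ with $gs(\mu)\le d/2$, then $\|PF\|^2\le\frac52w\|F\|^2$, where $P$ acts on any one $d$-dimensional register.*

*Proof.* Let $\partial_{kl}$ be the complexified derivative along conjugation of $S$. Thus $\partial_{kl}S=[e_{kl},S]$ and $\partial_{kl}h=[E_{kl},h]$, and every such derivative has mean zero. With $S^\perp=I-S$, direct calculation gives
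$$\sum_{k,l}\partial_{kl}(Se_{lk}S^\perp)=R-dS .$$
In an eigenbasis of $S$, we have $E_{i'i}h=t\,hE_{i'i}$ for $i\le R<i'$. Hence $SJS^\perp h=t\,hSJS^\perp$, while $SJS$ commutes with $h$. For any operator-valued polynomial $\Xi(S)$, the product rule now gives
$$\mathbb E[(dS-R)h\,\Xi]=g\,\mathbb E[hSJS^\perp \Xi]+\sum_{k,l}\mathbb E[(Se_{lk}S^\perp\otimes h)\,\partial_{kl}\Xi]. \tag{4}$$

Taking $\Xi=I$ and using (1),
$$dN-R=g\big(NJ-\mathbb E[hSJS]/m_\mu\big)\le g(s+R)N. \tag{5}$$
Since $g(s+R)\le3d/4$, we get $N\le4R/d$.

Next, write $g\,hSJS^\perp=(g/t)SJS^\perp h$ in (4) and transpose the first factor. This gives
$$dN'-R=\frac gt\big(J'N'-\mathbb E[PJ'Ph]/m_\mu\big)\le\frac gt(s+d)N'.$$
The inequality uses (1) and the fact that $PJ'P$ commutes with $h$. Therefore $N'\le tR/(d-gs)\le2tR/d\le\frac52w$. The last assertion follows from (3). ∎

The next inequality controls the distance from the holomorphic subspace. Write $S=US_0U^\dagger$, where $U$ is Haar-random and $S_0$ projects onto the first $R$ coordinates. For anti-Hermitian $X$, let $D_Xu(U)=\frac{d}{dz}u(Ue^{zX})|_{z=0}$, and extend complex-linearly in $X$. Then $D_X^\dagger=D_{X^\dagger}$ and $[D_X,D_Y]=D_{[X,Y]}$. In the next two proofs, $i,j\le R<i',j'$.

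**Proposition 3 (Weighted Poincaré Inequality).** *If $gs(\mu)<d$, every $V_\mu$-valued polynomial $u(S)$ satisfies*
$$\min_{y\in V_\mu}\mathbb E\|u-y\|_h^2\le\frac1{d-gs}\sum_{i,i'}\mathbb E\|D_{e_{ii'}}u\|_h^2 .$$

*Proof.* Put $v(U)=\pi_\mu(I+gS_0)^{1/2}\pi_\mu(U)^\dagger u$. Then $\mathbb E\|u\|_h^2=\|v\|^2$ in the unweighted $L^2$ norm. Under this substitution, $D_{e_{ii'}}$ becomes
$$B_{ii'}=D_{e_{ii'}}+\sqrt t\,E_{ii'} .$$
For block-diagonal $X$, the operator $D_X$ becomes $T_X=D_X+d\pi_\mu(X)$. We have $T_Xv=0$ because $u$ depends only on $S$.

Consider all $v$ annihilated by these $T_X$ whose entries lie in a fixed, sufficiently large, finite sum of Peter–Weyl spaces. The operator $\Delta=\sum B_{ii'}^\dagger B_{ii'}$ commutes with the $T_X$ and preserves this finite-dimensional space. The $B_{ii'}$ commute with each other, and
$$[B_{jj'},B_{ii'}^\dagger]=T_X+g\,d\pi_\mu(X),\qquad X=\delta_{i'j'}e_{ji}-\delta_{ij}e_{i'j'} .$$
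Put $\omega_{ii'}=B_{ii'}v$. Then
$$\|\Delta v\|^2=\sum\langle B_{ii'}\omega_{jj'},B_{jj'}\omega_{ii'}\rangle+\sum\langle\omega_{jj'},[B_{jj'},B_{ii'}^\dagger]\omega_{ii'}\rangle .$$
The first sum is nonnegative, since $B_{ii'}\omega_{jj'}=B_{jj'}\omega_{ii'}$.

In the second sum, $T_{e_{ji}}\omega_{ij'}=\omega_{jj'}$ and $T_{e_{i'j'}}\omega_{ji'}=-\omega_{jj'}$. The $T_X$ terms therefore contribute $(R+(d-R))\|\omega\|^2$. The remaining terms are
$$g\sum_{i,j,j'}\langle\omega_{jj'},E_{ji}\omega_{ij'}\rangle-g\sum_{j,i',j'}\langle\omega_{jj'},E_{i'j'}\omega_{ji'}\rangle .$$
These two sums are quadratic forms of compressions of $J'$ and $J$, respectively. By (1), the display is at least $g(\mu_d-\mu_1)\|\omega\|^2$. Hence
$$\|\Delta v\|^2\ge(d-gs)\langle v,\Delta v\rangle,$$
and every nonzero eigenvalue of $\Delta$ is at least $d-gs$.

If $\Delta v=0$, then $D_Xu=0$ for all block upper triangular $X$. Each nonzero entry of $u$ is then a highest weight vector of weight zero in a finite-dimensional representation, so it is constant. The inequality follows by subtracting from $v$ its projection onto $\ker\Delta$. ∎

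For $L\ge1$, call $(R,g)$ *$L$-admissible* if $gR\le d/4$ and $gL\le d/4$. In that case $g(L+1)\le d/2$.

**Proposition 4 (Inverse Queries Nearly Preserve Holomorphy).** *Suppose $(R,g)$ is $L$-admissible and $F$ has entries in $\bigoplus_{s(\mu)\le L}\mathcal H_\mu$. Then*
$$\|(1-\Pi)\hat\Psi^\dagger F\|\le\tfrac52\gamma\sqrt w\,\|F\| .$$

*Proof.* Only the component of the query register in $\mathbb C^d\otimes\mathbb C^d$ matters, and basis states of the other registers can be treated separately. Identify $\sum_k|k\rangle\otimes F|k\rangle$ with the matrix $F$, with the Hilbert–Schmidt norm. Applying $P$ to register $A$ sends $F$ to $FS$.

Put $Y=Z^{-1}F$. Its entries lie in the sum of the spaces $\mathcal H_\nu$ with $\nu=\mu^{-k}$, for which $s(\nu)\le L+1$. Since $Z^\dagger=HZ^{-1}$,
$$\hat\Psi^\dagger F=\sqrt\kappa\operatorname{tr}(Z^\dagger F)=\sqrt\kappa\operatorname{tr}Y+g\sqrt\kappa\operatorname{tr}(SY).$$
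The first term is holomorphic.

Expand the second as in (3). Its coefficients have the form $u=\operatorname{tr}(SY_0)$, where $Y_0$ is a constant matrix with entries in $V_\nu$. We have $D_{e_{ii'}}u=-(U^\dagger Y_0U)_{i'i}$. Proposition 3 and (3) give
$$\|(1-\Pi)\operatorname{tr}(SY)\|^2\le\frac2d\|S^\perp YS\|^2\le\frac2d\|FS\|^2\le\frac{5w}d\|F\|^2 .$$
The second inequality uses $\|Z^{-1}\|\le1$, and the third uses Proposition 2. Finally, $g^2\kappa/d\le\frac54\gamma^2$. ∎

It remains to keep $s(\mu)$ small. We do this with a cutoff that changes little in one query.

**Proposition 5 (Smooth Cutoff).** *Let $L\ge1$, $\eta^2=L^{-3}(1+L/d)$, and $M_j(\mu)=\sum_kp_kc_k^j$. There is a function $\chi$ from highest weights to $[0,1]$, with $\chi(0)=1$, such that:*

*(a) if $\chi(\mu)>0$, then $s(\mu)\le L$ and $M_4(\mu)\le L^6\eta^2$;*

*(b) for every $\mu$, $\ \sum_kp_k\big(\chi(\mu^{+k})-\chi(\mu)\big)^2\le C\eta^2$.*

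*Proof.* Set $M_*=L^3(1+L/d)/256$ and $\chi=(1-M_4/M_*)_+$. Since $M_4(0)=0$, we have $\chi(0)=1$. By (2) and partial fractions,
$$G(z):=\prod_j\Big(1+\frac1{z-c_j}\Big)=1+d\sum_k\frac{p_k}{z-c_k}=1+d\sum_{j\ge0}\frac{M_j}{z^{j+1}} \tag{6}$$
for large $z$. As $\sum_jc_j=-d(d-1)/2$, the coefficient of $z^{-2}$ shows that $M_1=0$.

For (a), it suffices to prove $M_4\ge s^3(1+s/d)/256$ when $s\ge1$. Put $y=\bar\mu-\mu_d$, so that $c_1+y=s$.

If $c_1\ge s/2$, the claim follows from $M_4\ge p_1c_1^4$ and
$$p_1\ge\frac1d\prod_{j=2}^d\Big(1+\frac1{s+j-1}\Big)=\frac{s+d}{d(s+1)} .$$

Otherwise $y\ge s/2$. Put $D=d+y$. The function $G$ vanishes at $c_d-1=-D$, so $\sum_kp_k/(D+c_k)=1/d$, and every $D+c_k\ge1$. Use
$$\frac1{D+c}=\frac1D-\frac c{D^2}+\frac{c^2}{D^2(D+c)},$$
and split the sum according to whether $c_k\ge-D/2$. This gives
$$\frac{yD}d=\sum_k\frac{p_kc_k^2}{D+c_k}\le\frac{2M_2}D+\frac{4M_4}{D^2}.$$
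Hence $M_2\ge yD^2/(4d)$ or $M_4\ge yD^3/(8d)$. Since $M_4\ge M_2^2$, either case gives $M_4\ge y^3D/(16d)$. This proves (a).

For (b), increasing $c=c_k$ by one multiplies $G$ by
$$\frac{(z-c)^2}{(z-c)^2-1}=1+\frac1{z^2}+\frac{2c}{z^3}+\frac{3c^2+1}{z^4}+\frac{4c^3+4c}{z^5}+\cdots .$$
Before recentering, the new moments are therefore $M_1'=1/d$ and
$$M_2'=M_2+1+\frac{2c}d,\qquad M_3'=M_3+2c+\frac{3c^2+1}d,$$
$$M_4'=M_4+M_2+3c^2+1+\frac{4c^3+4c}d .$$
Recentering by $1/d$ gives $M_4(\mu^{+k})=M_4'-4M_3'/d+6M_2'/d^2-3/d^4$. All $|c_j|\le s+d$, so the increment $\Delta_k=M_4(\mu^{+k})-M_4(\mu)$ satisfies
$$|\Delta_k|\le C(1+s/d)(1+M_2+c_k^2).$$

By (a), the sum in (b) vanishes unless $s\le L+1$. The definition of $\chi$ gives $|\chi(\mu^{+k})-\chi(\mu)|\le|\Delta_k|/\max\{M_*,M_4(\mu)\}$. As $M_*\ge1/256$, the sum is at most
$$\frac{C(1+L/d)^2(1+M_4)}{\max\{M_*,M_4\}^2}\le\frac{C(1+L/d)^2}{M_*}\le C\eta^2 .\qquad∎$$

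*The effect of a query.*— Let $\hat W$ be multiplication by the matrix $W/\sqrt d$ on $L^2(U(d))$. For $f\in\mathcal F_\mu$,
$$\|Q_{\mu^{+k}}\hat Wf\|^2=p_k\|f\|^2. \tag{7}$$
To see this, let $\Lambda_k$ project $\mathbb C^d\otimes V_\mu$ onto $V_{\mu^{+k}}$. For $f=\langle x|\pi_\mu(W)|y\rangle$, the left side equals
$$\sum_{i,j}\frac{\|\Lambda_k|j,x\rangle\|^2\,\|\Lambda_k|i,y\rangle\|^2}{d\dim V_{\mu^{+k}}}.$$
The partial trace of $\Lambda_k$ over $\mathbb C^d$ is $dp_kI$, which proves (7) for this $f$. Invariance under left and right translation and Schur's lemma extend it to $\mathcal F_\mu$.

The spaces $Q_{\mu^{+k}}\hat W\mathcal F_\mu$ are mutually orthogonal for distinct pairs $(\mu,k)$. This is clear when the weights $\mu^{+k}$ differ. When the weights $\mu$ differ, the spaces have different types under the unitary action $F(W)\mapsto UF(U^{-1}W)$, which $\hat W$ intertwines with left translation.

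From the definition of $\mathcal I$, for $f\in\mathcal F_\mu$,
$$\hat\Psi\,\mathcal If=\sum_k\sqrt{r_k}\;\mathcal IQ_{\mu^{+k}}\hat Wf,\qquad r_k=\kappa d\,\frac{m_{\mu^{+k}}}{m_\mu}=\kappa d(1+gn_k). \tag{8}$$
The last equality holds because $\mathbb E[H\otimes h]=m_\mu(I+gN)$. Under the hypotheses of Proposition 2, $4/5\le r_k\le2$.

**Proposition 6 (Holomorphic Approximation).** *Consider two $L$-admissible ensembles in dimension $d$, labeled $1$ and $2$ and possibly equal. Let $\chi$ act as $\sum_\mu\chi(\mu)Q_\mu$, and set*
$$\Gamma=\mathcal I_1\chi\,\mathcal I_2^\dagger,\qquad \xi^2=\sup_{\mu:\,\chi(\mu)>0}\sum_kp_k\big(r_k^{(1)}-r_k^{(2)}\big)^2 .$$
*The final states $F_1,F_2$ of any $T$-query algorithm on the two ensembles satisfy*
$$\|F_1-\Gamma F_2\|\le CT\big(\gamma_1\sqrt{w_1}+\gamma_2\sqrt{w_2}+\eta+\xi\big).$$

*Proof.* Let $\delta$ denote the sum in parentheses. Decompose
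$$\Gamma\hat\Psi_2-\hat\Psi_1\Gamma=\Gamma\hat\Psi_2(1-\Pi_2)+\big(\Gamma\hat\Psi_2\mathcal I_2-\hat\Psi_1\mathcal I_1\chi\big)\mathcal I_2^\dagger .$$
By Propositions 4 and 5(a), the adjoint of the first term has norm at most $\frac52\gamma_2\sqrt{w_2}$. By (8), the operator in parentheses sends $f\in\mathcal F_\mu$ to
$$\mathcal I_1\sum_k\Big[\big(\chi(\mu^{+k})-\chi(\mu)\big)\sqrt{r_k^{(2)}}+\chi(\mu)\Big(\sqrt{r_k^{(2)}}-\sqrt{r_k^{(1)}}\Big)\Big]Q_{\mu^{+k}}\hat Wf .$$
This vanishes unless $s(\mu)\le L+1$, in which case all the $r_k$ lie in $[4/5,2]$. By (7), orthogonality and Proposition 5(b), this operator has norm at most $C(\eta+\xi)$.

Thus $\|\Gamma\hat\Psi_2-\hat\Psi_1\Gamma\|\le C\delta$. Exchanging the ensembles and taking adjoints gives $\|\hat\Psi_1^\dagger\Gamma-\Gamma\hat\Psi_2^\dagger\|\le C\delta$. Since $O=I-(|0\rangle-\hat\Psi)(|0\rangle-\hat\Psi)^\dagger$, it follows that
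$$\|O_1\Gamma-\Gamma O_2\|\le C\delta .$$
The same bound holds for controlled queries, and $O^\dagger=O$. All other operations commute with $\Gamma$. The initial state is a constant function, which $\Gamma$ preserves because $\chi(0)=1$. Summing the errors over the $T$ queries completes the proof. ∎

*Optimality.*— We can now bound every algorithm.

**Theorem 1 (Speed Limit for Spectral Projection).** *For all $1\le R<d$ and $g>0$, the output $\sigma$ of any $T$-query algorithm on the $(R,g)$ ensemble satisfies*
$$\sqrt{\mathbb E\operatorname{tr}P\sigma}\ \le\ C\sqrt w\,(1+\gamma T).$$
*In particular, whenever $w=R\lambda$ is below an absolute constant, projection for this known spectrum has query complexity*
$$\Theta\Big(\frac1{\gamma\sqrt{R\lambda}}\Big).$$

*Proof.* If $gR>d/4$, then $w>1/5$ and the inequality is trivial. Otherwise take $L=d/(4g)\ge1$, so that
$$\eta^2=(4g/d)^2(1+4g)/d\le C\gamma^2\lambda. \tag{9}$$
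Apply Proposition 6 with the two ensembles equal, so $\xi=0$. By Propositions 2 and 5(a), the final state $F$ satisfies
$$\|PF\|\le\|P\Gamma F\|+\|F-\Gamma F\|\le2\sqrt w+CT\gamma\sqrt w .$$
The matching upper bound comes from ten repetitions of Algorithm 1, starting from $\Psi$. ∎

*Remark.* For $R=1$ the ratio $\lambda_1/\lambda_2=1+g$ is arbitrary, and the cost is always $\Omega(\lambda^{-3/2})$. At ratio $2$, FSPA takes $O(\log d)$ post-selected steps from a random start, whereas every algorithm needs $\Omega(d^{3/2})$ queries. Magnitude invariance of the normalized iterates therefore cannot be turned into magnitude invariance of the cost.

*Remark.* The random $W$ is essential. Suppose $W=I$ and $R=g=1$. The component of $\Psi$ orthogonal to the standard maximally entangled state then has norm $\Theta(d^{-1/2})$ and lies almost entirely in $P$. Amplifying it takes only $O(\sqrt d)$ queries.

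*Warm starts.*— The same bound determines the worst-case value of a warm start.

**Theorem 2 (Optimal Projection with a Warm Start).** *If $b=\max\{a,\sqrt{w_0}\}$ is below an absolute constant, the projection problem has worst-case query complexity $\Theta(1/(\gamma b))$. The lower bound holds even when the spectrum is known and the top eigenvalue is simple.*

*Proof.* Ten repetitions of Algorithm 1 give the upper bound.

For the lower bound, take $d=\lfloor1/(2b^2)\rfloor$, $R=1$, $\rho=(1-\gamma)I/d+\gamma P$, and $\tau$ the midpoint of the gap. Then $w_0\le1/d\le\lambda\le1/d+\gamma\le5b^2$. A fixed unit vector $\phi$ satisfies $\|P\phi\|\ge a$ with probability $(1-a^2)^{d-1}\ge1/2$. A correct algorithm therefore has $\mathbb E\operatorname{tr}P\sigma\ge1/3$. Theorem 1 gives $1\le Cb(1+\gamma T)$. ∎

*Remark.* To reach infidelity $\epsilon$, apply one more filter with $\zeta=\Theta(\sqrt\epsilon)$ and repeat until it succeeds. The expected cost is $O(\gamma^{-1}(b^{-1}+\log(1/\epsilon)))$. The dependence on the error can thus be logarithmic, while the dependence on the overlap cannot.

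## 4. Dominant Eigenvalue Estimation

An algorithm might learn the top eigenvalue without preparing its eigenvector, so Theorem 1 does not settle estimation. We apply Proposition 6 to two different spectra. The key is that, to the required accuracy, the ratios $r_k$ depend on the spectrum through a single number. For a sequence $(x_k)$, write $\|x\|_p^2=\sum_kp_kx_k^2$.

**Proposition 7 (Linear Approximation).** *Let $(R,g)$ be $L$-admissible with $R\le4$, and let $\chi(\mu)>0$. Then*
$$\|r-1-\beta c\|_p\le C\eta,\qquad \beta=\frac{g^2R}{d(d+gR)} .$$

*Proof.* Put $\theta=g/d$, $\tilde J=J-\bar\mu$, and $K=\mathbb E[hS\tilde JS]/m_\mu$. By invariance, $K$ takes a scalar value $K_k$ on $V_{\mu^{+k}}$. The identity in (5) reads
$$n_k=R/d+\theta(n_kc_k-K_k).$$
Substituting it into itself gives
$$n_k=\frac Rd+\frac{\theta Rc_k}d+z_k,\qquad z_k=\theta^2n_kc_k^2-\theta K_k(1+\theta c_k).$$
By (1), $\theta|K_k|\le\theta(s+R)n_k\le n_k$. Using $\theta|c_k|\le1+\theta^2c_k^2$, we obtain $|z_k|\le2\theta^2n_kc_k^2+2\theta|K_k|$.

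By (8), $r_k-1-\beta c_k=\kappa d\,gz_k$. Since $n_k\le16/d$,
$$\|r-1-\beta c\|_p\le C\big(\theta^3\sqrt{M_4}+\theta^2d\|K\|_p\big). \tag{10}$$

To bound $K$, define for operators $\Xi(S)$ on $\mathbb C^d\otimes V_\mu$ the positive functional
$$\langle \Xi\rangle=\frac{\mathbb E\operatorname{tr}[(I\otimes h)\Xi]}{m_\mu\dim V_\mu}.$$
If $\Xi$ is constant and takes values $x_k\ge0$ on the summands, then
$$\langle S\Xi\rangle=d\sum_kp_kn_kx_k\le16\sum_kp_kx_k. \tag{11}$$
Both $\tilde J$ and $K$ commute with $H\otimes h$. Hence any product of $\tilde J$, $K$, $S$ and $S^\perp$ that begins and ends with $S$ commutes with $I\otimes h$.

Let $q=\langle(S\tilde JS)^2\rangle$. By Cauchy–Schwarz and (11),
$$d\|K\|_p^2=\langle S\tilde JS\cdot SKS\rangle\le\sqrt q\,\sqrt{\langle SK^2\rangle}\le4\sqrt q\,\|K\|_p. \tag{12}$$

Now take the trace of (4) with $\Xi=\tilde JS\tilde J$. In an eigenbasis of $S$, write $\tilde J_{kl}$ for the blocks of $\tilde J$. The last term of (4) contributes
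$$\mathbb E\operatorname{tr}\Big[h\Big(\sum_{i'>R}\tilde J_{i'i'}\Big)\Big(\sum_{i\le R}\tilde J_{ii}\Big)\Big].$$
This is nonpositive, because the two Hermitian sums add to zero. Therefore
$$dq\le R\langle\tilde JS\tilde J\rangle+g\langle S\tilde JS^\perp\tilde JS\cdot S\tilde JS\rangle .$$

For the first term, use $I\otimes h\le H\otimes h$ and commute $H\otimes h$ through $\tilde J$. This gives $\langle\tilde JS\tilde J\rangle\le t\langle S\tilde J^2\rangle\le16tM_2$.

For the second, we have $0\le S\tilde JS^\perp\tilde JS\le S\tilde J^2S$, and both operators commute with $h$. So
$$\langle(S\tilde JS^\perp\tilde JS)^2\rangle\le\langle(S\tilde J^2S)^2\rangle\le\langle S\tilde J^4\rangle\le16M_4 .$$
By Cauchy–Schwarz, $dq\le64tM_2+4g\sqrt{M_4q}$. Thus $q\le C(tM_2/d+\theta^2M_4)$. Together with (10) and (12), this yields
$$\|r-1-\beta c\|_p\le C\big(\theta^3\sqrt{M_4}+\theta^2\sqrt{tM_2/d}\big).$$

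Finally, $\theta\le1/L$, $M_2\le\sqrt{M_4}\le L^3\eta$, and $t/d\le1/d+1/L=L^2\eta^2\le2$. The two terms are at most $\eta$ and $\eta\sqrt{L\eta}\le2\eta$. ∎

We now match $\beta$ between one spike and four smaller spikes. Let $d\ge8$ and $0<g\le d/16$. By the intermediate value theorem there is $g'\in[g/2,g]$ with
$$\frac{4g'^2}{d+4g'}=\frac{g^2}{d+g}. \tag{13}$$
Let $\gamma,\lambda$ be the gap and top eigenvalue of the $(1,g)$ ensemble, and $\lambda'$ the top eigenvalue of the $(4,g')$ ensemble. Equation (13) gives $g'\le\frac{\sqrt5}4g$, so
$$\lambda-\lambda'\ge\frac{g-g'}{d+g}\ge\frac25\gamma. \tag{14}$$

**Theorem 3 (Indistinguishable Spectra).** *Distinguishing the $(1,g)$ and $(4,g')$ ensembles, with error at most $1/3$ on each, requires $\Omega(1/(\gamma\sqrt\lambda))$ queries.*

*Proof.* Both ensembles are admissible for $L=d/(4g)$, and they have the same $\beta$. Proposition 7 gives $\xi\le C\eta$. The second ensemble has gap at most $\gamma$ and dominant weight at most $4\lambda$. By (9) and Proposition 6,
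$$\|F_1-\Gamma F_2\|\le CT\gamma\sqrt\lambda .$$
The projector onto the answer "first ensemble" commutes with the contraction $\Gamma$. Applying it gives $\sqrt{2/3}\le\sqrt{1/3}+CT\gamma\sqrt\lambda$. ∎

**Theorem 4 (Optimal Eigenvalue Estimation).** *For $d\ge8$ and $0<\epsilon\le1/200$, estimating $\lambda_1(\rho)$ to additive error $\epsilon$ with probability $2/3$ has query complexity*
$$\Theta\big(\min\{\epsilon^{-3/2},\ \sqrt d/\epsilon\}\big).$$

*Proof.* For the lower bound, choose $g$ so that $\gamma=6\epsilon$. Then $g\le d/16$ and $\lambda\le1/d+6\epsilon$. By (14), an estimator distinguishes the ensembles of Theorem 3.

For the upper bound, maintain an interval $[\ell,\ell+3\gamma]$ containing $\lambda_1$, starting from $[0,1]$. Algorithm 1, started from $\Psi$, distinguishes $\lambda_1\le\ell+\gamma$ from $\lambda_1\ge\ell+2\gamma$ with $b=\max\{\sqrt\gamma,d^{-1/2}\}$. Either answer lets us discard a third of the interval. Stop when its length is at most $2\epsilon$.

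The $j$th test from the end has $\gamma=\Omega((3/2)^j\epsilon)$. Repeat it $O(j)$ times so that it errs with probability at most $2^{-j}/3$. The costs sum to the stated bound. ∎

## 5. Applications

*Min-entropy.*— The min-entropy of $\rho$ is $-\ln\lambda_1$.

**Corollary 1.** *For $d\ge8$ and $0<\epsilon\le1/200$, estimating the min-entropy to additive error $\epsilon$ takes $\Theta(d^{3/2}/\epsilon)$ queries.*

*Proof.* Since $\lambda_1\ge1/d$, Theorem 4 with error $\epsilon/(2d)$ gives the upper bound. For the lower bound, take $g=6\epsilon$ in Theorem 3. By (14), $\ln(\lambda/\lambda')\ge\frac25\,g/(1+g)>2\epsilon$, while $\gamma\sqrt\lambda=O(\epsilon d^{-3/2})$. ∎

*Rényi entropy.*— Let $S_\alpha(\rho)=(1-\alpha)^{-1}\ln\operatorname{tr}\rho^\alpha$.

**Corollary 2.** *For each fixed real $\alpha\ge3$, estimating $S_\alpha$ to additive error $1/(8\alpha)$ requires $\Omega(d^{3/2-3/(2\alpha)})$ queries. This matches [16, Theorem 4.3] up to logarithmic factors.*

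*Proof.* Take $g=d^{1/\alpha}$ and let $d\to\infty$. Then $g'/g\to1/2$ by (13). The quantity $d^{\alpha-1}\operatorname{tr}\rho^\alpha$ tends to $2$ for the first ensemble and to $1+2^{2-\alpha}\le3/2$ for the second. The entropies differ by at least $\ln(4/3)/(\alpha-1)-o(1)$, which exceeds $1/(4\alpha)$ for large $d$. Apply Theorem 3, noting that $\gamma$ and $\lambda$ are both $\Theta(d^{1/\alpha-1})$. ∎

*Operator norm distance.*— The last corollary answers the query-complexity question of [20] for this distance, up to logarithmic factors.

**Corollary 3.** *Estimating $\|\rho_0-\rho_1\|_\infty$ to additive error $\epsilon$ in unrestricted dimension requires $\Omega(\epsilon^{-3/2})$ queries, even when $\rho_1$ is known to be maximally mixed.*

*Proof.* For both ensembles in Theorem 3, the distance from $I/d$ is the top eigenvalue minus $1/d$. Take $\gamma=6\epsilon$ and $d\ge1/\epsilon$, and use (14). ∎

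Table 1 compares these results with earlier lower bounds.

**Table 1.** Query complexity under purified access.

| Task | Earlier lower bound | Complexity | Result |
|---|---|---|---|
| Top eigenvector | at most order $1/\gamma$ | $\Theta(1/(\gamma\sqrt\lambda))$ | Theorem 1 |
| Top eigenvalue | $\Omega(1/\epsilon)$ | $\Theta(\min\{\epsilon^{-3/2},\sqrt d/\epsilon\})$ | Theorem 4 |
| Rényi entropy, non-integer $\alpha>3$ | $\widetilde\Omega(d)$ | $\widetilde\Theta(d^{3/2-3/(2\alpha)})$ | Corollary 2 |
| Rényi entropy, integer $\alpha\ge3$ | $\Omega(d^{1-1/\alpha})$ | $\widetilde\Theta(d^{3/2-3/(2\alpha)})$ | Corollary 2 |
| Operator norm distance | $\Omega(1/\epsilon)$ | $\widetilde\Theta(\epsilon^{-3/2})$ | Corollary 3 |

## 6. Conclusion

A small leading eigenvalue is an inherent obstacle for qPCA. With purified access, the cost $1/\gamma$ of resolving the gap and the cost $1/\sqrt\lambda$ of finding the component must be multiplied. This holds for preparing the eigenvector and for resolving its eigenvalue. At constant relative gap, the optimal dependence on magnitude is $\lambda^{-3/2}$.

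Three questions remain open. First, our bounds cover a preparation unitary, its inverse and their controlled versions, but not its complex conjugate, which can help for other tasks [11]. Second, Theorem 2 is a worst-case statement over its promise. It does not determine the value of a warm start for each individual spectrum. Third, we have not shown that the additive term $\gamma^{-1}\log(1/\epsilon)$ is necessary when the target infidelity is exponentially small.
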